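# On the Search Directions for which Wu's Descent Method Converges: a Characterization for Strongly Monotone Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## RÉSUMÉ

Nous étudions la méthode de descente de Wu (1992) sur un convexe compact, avec régularisation euclidienne, recherche linéaire exacte et une tolérance positive dans le test de mise à jour. Pour les inégalités variationnelles affines fortement monotones, nous caractérisons les matrices de linéarisation définies positives $A+R/\alpha_1$ qui garantissent la convergence. Dans les autres cas, la méthode peut échouer sur un triangle.

## ABSTRACT

Wu (1992) treats monotone variational inequalities on compact convex sets by exact line searches on the regularized gap function, whose parameter $\alpha_1$ is increased when the search is blocked. His analysis covers the Newton direction and the projection direction with parameter $\alpha=\alpha_1$, but he also observed convergence for $\alpha\ne\alpha_1$. We determine how far his hypothesis can be relaxed, for Euclidean regularization, linearization matrices $A+R/\alpha_1$ and a positive tolerance in the blocking test.

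Let $J$ be positive definite, and let $A,R$ be positive semidefinite with positive definite sum. We prove that the method solves every affine problem with Jacobian $J$ if and only if either $A$ is a positive multiple of $J$, or $A=0$ and
$$(d+Rd)^TJd\ \ge\ \|d-Rd\|\,\|Jd\|\quad\text{for all } d.$$
Otherwise it can converge to a nonsolution on a triangle. Pointwise versions of these conditions, with uniform bounds, drive the gap to zero on continuously differentiable monotone problems. In particular, the projection method with a fixed ratio $\alpha/\alpha_1$ solves all problems whose Jacobians have modulus at least $b>0$ and norm at most $L$ exactly when $|\alpha-\alpha_1|/(\alpha+\alpha_1)\le b/L$.

**Key words:** Variational inequalities, Descent method, Regularized gap function, Jamming, Network equilibrium.

## 1 Introduction

Given a nonempty compact convex set $\Omega\subset\mathbb R^n$ and a monotone mapping $s$, continuously differentiable near $\Omega$, we seek $v^*\in\Omega$ with
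$$s(v^*)^T(v-v^*)\ge0,\quad\forall v\in\Omega.\tag{1}$$
Network equilibria with asymmetric costs are a standard instance (Smith, 1979, Dafermos, 1980). A descent method for (1) combines a linearized problem, which supplies a direction, with a merit function, which supplies a stepsize. We ask how closely the two must agree.

Two ways of making them agree are well known. The first builds both from the same subproblem. This was done by Fukushima (1992), Wu, Florian and Marcotte (1993) and Larsson and Patriksson (1994). Zhu and Marcotte (1993) removed the strong monotonicity assumption by letting the regularization vanish; see also Patriksson (1994) and Panicucci et al. (2009). The second uses the Newton direction, with the gap function (Marcotte and Dussault, 1987) or with its regularization (Taji et al., 1993). Zhu and Marcotte (1994) give sufficient conditions for broader families of directions under strong monotonicity.

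Wu (1992) puts both constructions into one algorithm. The direction comes from a linearization matrix $B/\alpha$, and the merit function has a separate parameter $\alpha_1$. He assumes either

- A1) $B/\alpha$ is the Jacobian of $s$, or
- A2) the linearized problem and the subproblem defining the merit function have the same solution.

For the projection method, A2 is obtained by taking $\alpha=\alpha_1$. At the end of his Section 5.1, Wu reports convergence without this equality. He also finds that the line search makes the linearized Jacobi method more robust.

To our knowledge, no necessary and sufficient condition on the direction has been given. We consider matrices $A+R/\alpha_1$, which cover both a fixed $\alpha$ and an $\alpha$ proportional to $\alpha_1$. The regularization is Euclidean, the line search is exact, and a positive tolerance is added to Wu's test for increasing $\alpha_1$. Our results are as follows.

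- A1 and A2 can be weakened to two explicit conditions, C1 and C2, under which the gap tends to zero on monotone problems (Proposition 3.2).
- For each positive definite Jacobian, these conditions are also necessary for convergence on all affine problems, provided the linearization matrix is positive definite (Theorem 4.3).
- For the projection method this gives the exact admissible range of $\alpha/\alpha_1$. The range shrinks to $\{1\}$ as $b/L\to0$ (Corollary 4.4).
- Under monotonicity alone, the iterates need not converge even though the gap does. On a quartic problem, no stepsizes in $[0,1]$ make the Newton iterates converge to a solution, except from a null set of starting points (Proposition 3.3).

The failures in Section 4 are instances of jamming, a phenomenon familiar from feasible direction methods (Wolfe, 1972). The quartic example is closest to the nonconvergent trajectories of Bolte and Pauwels (2022), which include a Newton flow, and of Bolte et al. (2022). Those constructions interpolate smooth convex functions, whereas ours is an explicit asymmetric polynomial mapping. Moon (2026) obtains nonconvergence for fictitious play under every tie-breaking rule.

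Section 2 states the algorithm. Section 3 proves sufficiency and Section 4 necessity. Section 5 treats simplicial decomposition and a small network, and Section 6 concludes.

## 2 Preliminaries

Norms are Euclidean, $\Delta$ is the diameter of $\Omega$, and $\nabla s(v)$ is the Jacobian. Positive definite and semidefinite matrices need not be symmetric. We abbreviate $\alpha_1$ to $a$. Wu's matrix $D$ is taken to be the identity, as in his experiments. Any constant symmetric positive definite $D$ reduces to this case by a linear change of variables.

The gap function and its regularization are
$$G(v)=\max_{u\in\Omega}s(v)^T(v-u),\qquad f_a(v)=\max_{u\in\Omega}\Big\{s(v)^T(v-u)-\frac{\|u-v\|^2}{2a}\Big\}.$$
On $\Omega$, both vanish exactly at the solutions of (1), and
$$0\le f_a\le G\le f_a+\Delta^2/(2a).\tag{2}$$
The maximizer $P(v)=v+p$ in $f_a$ is characterized by
$$(s(v)+p/a)^T(u-v-p)\ge0,\quad\forall u\in\Omega.\tag{3}$$
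The function $f_a$ is continuously differentiable (Fukushima, 1992), and for every $d$,
$$\nabla f_a(v)^Td=s(v)^Td-p^T\nabla s(v)d+p^Td/a.\tag{4}$$
If $s(v)=Jv+q$ with $J$ positive definite, then $f_a$ is strictly convex for large $a$, since it is a maximum of quadratics with the common Hessian $J+J^T-I/a$.

Let $A$ and $R$ be positive semidefinite matrices, which may depend on $v$. The search direction is $d=H(v)-v$, where $H(v)\in\Omega$ is any solution of
$$\big(s(v)+(A+R/a)d\big)^T(u-v-d)\ge0,\quad\forall u\in\Omega.\tag{5}$$
A solution exists by compactness, and it is unique if $A+R$ is positive definite. Wu's matrix $B/\alpha$ corresponds to $(A,R)=(B/\alpha,0)$ when $\alpha$ is fixed, and to $(A,R)=(0,(\alpha_1/\alpha)B)$ when $\alpha/\alpha_1$ is fixed. The Newton method is $(\nabla s,0)$, and the projection method with $\alpha=\alpha_1$ is $(0,I)$.

**VIP($\eta$)**

*Initialization.* Choose $v^0\in\Omega$, $a_0>0$, $\beta>1$ and $\eta\ge0$.

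*Iteration $l$.*

1. Obtain $d^l$ from (5) with $v=v^l$ and $a=a_l$.
2. If $\nabla f_{a_l}(v^l)^Td^l\ge-\eta/a_l$, put $a_{l+1}=\beta a_l$ and $v^{l+1}=v^l$.
3. Otherwise put $a_{l+1}=a_l$ and $v^{l+1}=v^l+t_ld^l$, where $t_l$ minimizes $f_{a_l}(v^l+td^l)$ over $[0,1]$.

Wu increases $a$ when the optimal stepsize is zero. For strictly convex $f_a$, this is VIP(0). Our negative results hold for every $\eta\ge0$, and our convergence results require $\eta>0$.

**Remark.** Some tolerance is needed even under A2, so Proposition 3.2 of Wu (1992) does not hold as printed. Let $\Omega$ be the unit disc, $s(v)=(v_2,-v_1)$ and $\alpha=\alpha_1=1$. With $r=\|v\|$, we have $2f_1=r^2-(\sqrt2\,r-1)_+^2$, which increases strictly with $r$.

If $r>1/\sqrt2$, then $P(v)$ is a unit vector at angle $\pi/4$ from $v$. The line search selects the point of $[v,P(v)]$ nearest to the origin. This point is interior to the segment, and its squared norm is $r^2/(2+2r^2-2\sqrt2\,r)>1/2$. Thus $a$ is never increased, and the iterates stay away from the only solution, $0$.

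The next fact connects the two subproblems.

**Proposition 2.1** *For a vector $d$ and matrices $J,R$, let $\mathcal B(d)=\{p:(p-Rd)^T(d-p)\ge0\}$. Then*
$$2\min_{p\in\mathcal B(d)}p^TJd=(d+Rd)^TJd-\|d-Rd\|\,\|Jd\|,$$
*and the minimum is attained at a point with $(p-Rd)^T(d-p)=0$.*

**Proof.** The set $\mathcal B(d)$ is the ball with centre $(d+Rd)/2$ and radius $\|d-Rd\|/2$. □

## 3 A wider family of convergent methods

Suppose that there are constants $\bar c\ge1$ and $\bar r$ such that, at each $v\in\Omega$, we have $\|R\|\le\bar r$ and one of the following holds with $J=\nabla s(v)$:

- **C1)** $A=cJ$ for some $c\in[1/\bar c,\bar c]$;
- **C2)** $A=0$ and $(d+Rd)^TJd\ge\|d-Rd\|\,\|Jd\|$ for all $d\in\mathbb R^n$.

No continuity of $A$ or $R$ is required. The first result extends Proposition 3.1 of Wu (1992).

**Proposition 3.1** *Under these assumptions, with $\pi_{\max}=(1+\bar c+\bar c\bar r)\Delta^2$, every direction $d$ given by (5) satisfies*
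$$\nabla f_a(v)^Td\le-f_a(v)/\bar c+\pi_{\max}/a.$$

**Proof.** Write $s=s(v)$. Taking $u=H(v)$ in (3) and $u=P(v)$ in (5) gives
$$(s+p/a)^T(d-p)\ge0,\qquad(s+Ad+Rd/a)^T(p-d)\ge0.\tag{6}$$
Taking $u=v$ in (5) gives $s^Td\le0$. Also $s^Tp\le-f_a(v)$, and $p$, $d$ and $p-d$ have norm at most $\Delta$.

*Case C1.* By the first inequality in (6), the number $w=s^T(p-d)-\Delta^2/a$ is nonpositive. The second inequality and $d^TJd\ge0$ give
$$-c\,p^TJd\le w+(1+\bar r)\Delta^2/a.$$
Since $s^Td$ and $w$ are both nonpositive, (4) yields
$$\nabla f_a(v)^Td\le s^Td+\frac wc+\frac{\pi_{\max}}a\le\frac{s^Td+w}{\bar c}+\frac{\pi_{\max}}a.$$
Finally, $s^Td+w\le s^Tp\le-f_a(v)$.

*Case C2.* Adding the inequalities (6) shows that $p\in\mathcal B(d)$, so $p^TJd\ge0$ by Proposition 2.1. The second inequality also gives $s^Td\le-f_a(v)+\bar r\Delta^2/a$. Substitution in (4) completes the proof. □

The convergence argument follows the pattern of Zhu and Marcotte (1993).

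**Proposition 3.2 (Global convergence)** *Under the same assumptions and with $\eta>0$, every sequence generated by VIP($\eta$) satisfies $G(v^l)\to0$. Hence its cluster points solve (1), and it converges if the solution is unique.*

**Proof.** Suppose that $a_l=a$ for all large $l$. Then $\nabla f_a(v^l)^Td^l<-\eta/a$ for these $l$. By uniform continuity of $\nabla f_a$, the slope stays below $-\eta/(2a)$ on an interval $[0,\bar t\,]$ independent of $l$. Each iteration then lowers $f_a$ by a fixed amount, contradicting $f_a\ge0$. Thus $a_l\to\infty$.

If $a$ is increased at a point $w$, Proposition 3.1 gives $f_a(w)\le\bar c(\pi_{\max}+\eta)/a$. Every iterate $v$ with parameter $\beta a$ satisfies $f_{\beta a}(v)\le f_{\beta a}(w)\le G(w)$. Applying (2) twice, we obtain
$$G(v)\le\big[\bar c(\pi_{\max}+\eta)+\Delta^2\big]/a.\qquad\square$$

Wu's statement asserts that the whole sequence converges. For the Newton direction, no change of test or line search can restore that conclusion. Consider
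$$v=(y,z)\in[0,1]\times[-1,1]^2,\qquad s(y,z)=(12y^2,\ y^3Mz),\qquad M=\begin{pmatrix}1&-2\\2&1\end{pmatrix}.\tag{7}$$

**Proposition 3.3** *Problem (7) is monotone and its solution set is $\{y=0\}$. Let $y^0>0$, $z^0\ne0$ and $v^{l+1}=v^l+t_ld^l$, where $d^l$ is the Newton direction and the $t_l\in[0,1]$ are arbitrary. Then $\{v^l\}$ does not converge to a solution.*

**Proof.** The quadratic form of the Jacobian at $(\sigma,w)$ is
$$24y\sigma^2+3y^2\sigma\,w^TMz+y^3\|w\|^2.$$
Since $9\|Mz\|^2\le90<96$, it is positive definite for $y>0$. Points with $y=0$ are solutions because $s$ vanishes there. Points with $y>0$ are not, because $s_1>0$.

For $y>0$, the first component of the Newton subproblem gives $H_y=y/2$. The remaining components give $H_z=T(z)$, the unique point of $Z=[-1,1]^2$ with
$$\big[M(T(z)-\tfrac32z)\big]^T(u-T(z))\ge0,\quad\forall u\in Z.\tag{8}$$
The map $T$ is Lipschitz continuous because $M$ is positive definite, and $T(z)=\frac32z$ near $0$.

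A fixed point of $T$ is a point $z$ at which $Mz$ lies in the normal cone of $Z$. In the interior this forces $z=0$. On the boundary, by symmetry under quarter turns, it suffices to consider $z=(1,\zeta)$ with $-1<\zeta\le1$, where $Mz=(1-2\zeta,2+\zeta)$. The second component excludes $\zeta<1$, and the first excludes $\zeta=1$. Thus $0$ is the only fixed point.

Next, $z^l\neq0$ for all $l$. Otherwise $T(z)=-cz$ for some $z\ne0$ and $c\ge0$, and (8) with $u=z$ gives $-(c+\frac32)(1+c)\|z\|^2\ge0$, which is false.

Suppose now that $v^l\to(0,z^*)$. Since $y^{l+1}=(1-t_l/2)y^l$, we have $\sum t_l=\infty$. The relation $z^{l+1}-z^l=t_l(T(z^l)-z^l)$ then forces $T(z^*)=z^*$, so $z^*=0$. But near $0$ we have $\|z^{l+1}\|=(1+t_l/2)\|z^l\|\ge\|z^l\|>0$, a contradiction. □

## 4 The necessity of the conditions

Throughout this section, $s(v)=Jv+q$ with $J$ positive definite. The matrices $A$ and $R$ are constant and positive semidefinite, and $A+R$ is positive definite. Condition C1 now says that $A$ is a positive multiple of $J$. We treat $A\ne0$ and $A=0$ separately.

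**Proposition 4.1** *Suppose that $A\ne0$ and C1 fails. There are a triangle $\Omega$, a vector $q$ and a nonsolution $v\in\Omega$ such that, for all sufficiently large $a$, we have $\nabla f_a(v)^T(H(v)-v)>0$ and $f_a$ increases strictly along $[v,H(v)]$.*

**Proof.** There is a vector $d$ for which $Ad$ and $Jd$ are linearly independent. Otherwise every nonzero vector would be an eigenvector of $J^{-1}A$, so $A=cJ$, necessarily with $c>0$.

Put $\gamma=1+d^TAd$. By independence we can choose $p$ with
$$(p-d)^TAd>0,\qquad p^TJd<-\gamma.$$
No multiple of $d$ satisfies both inequalities. Hence, for a fixed $\delta\in(0,(p-d)^TAd)$, there is a vector $q$ with $q^Td=-\gamma$ and $q^Tp=-\gamma-\delta$.

Let $\Omega=\operatorname{conv}\{0,d,p\}$ and $v=0$. This point is not a solution, since $q^Td<0$. The four numbers
$$q^T(0-p),\quad q^T(d-p),\quad(q+Ad)^T(0-d),\quad(q+Ad)^T(p-d)$$
are positive. By (3) and (5), $P(0)=p$ and $H(0)=d$ for large $a$. Then
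$$\nabla f_a(0)^Td=-\gamma-p^TJd+p^Td/a>0$$
for large $a$, and the convexity of $f_a$ finishes the proof. □

When $A=0$, increasing $a$ may unblock the search. We show that it can be blocked again after a distance of order $1/a$, so that the total distance travelled is small.

**Proposition 4.2** *Suppose that $A=0$ and C2 fails, and fix $\beta>1$. There are a triangle $\Omega$ and a vector $q$ with the following property. For every $\eta\ge0$ and all sufficiently large $a_0$, VIP($\eta$) converges to a nonsolution from a nonempty relatively open set of starting points.*

**Proof.** *Step 1: a line and a quadratic.* By Proposition 2.1, there are $p,d$ with
$$p^TJd<0,\qquad(p-Rd)^T(d-p)=0.$$
They are linearly independent. Indeed, $p=\lambda d$ would give $\lambda<0$ and $(p-Rd)^T(d-p)<0$. After scaling, the line through $p$ and $d$ is $m+\mathbb Re$, with $m,e$ orthonormal.

For $\xi\in\mathbb R$, let $\hat p(\xi)$ and $\hat d(\xi)$ be the points of this line determined by
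$$e^T\hat p(\xi)=\xi,\qquad e^TR\,\hat d(\xi)=\xi.$$
Both are affine in $\xi$. Since $e^Tp=e^TRd$, the pair $(p,d)$ occurs for one value of $\xi$. With $\omega=e^TJe/e^TRe>0$, we may therefore write
$$-\hat p(\xi)^TJ\hat d(\xi)=\gamma^*-\omega(\xi-\xi^*)^2,\qquad k(\xi):=-e^TJ\hat d(\xi)=\omega(\xi_\infty-\xi),$$
where $\gamma^*>0$.

At $\xi_\infty$ we have $\hat p^TJ\hat d=\hat d^TJ\hat d>0$, because $\hat p-\hat d$ is parallel to $e$. Thus $\ell=\xi_\infty-\xi^*$ satisfies $\omega\ell^2>\gamma^*$. Replacing $e$ by $-e$ if necessary, assume that $\ell>0$.

For $0<r<\sqrt{\gamma^*/\omega}$, put $\gamma=\gamma^*-\omega r^2>0$ and $\xi_\pm=\xi^*\pm r$. Then $\xi_-<\xi_+<\xi_\infty$ and
$$\psi(\xi):=-\gamma-\hat p(\xi)^TJ\hat d(\xi)=-\omega(\xi-\xi_-)(\xi-\xi_+).$$

*Step 2: a one-dimensional model.* The line search will be approximated by the map $\Phi(\xi)=\xi-\psi(\xi)/k(\xi)$. Direct calculation gives
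$$\Phi(\xi)-\xi_\pm=(\xi-\xi_\pm)\frac{\xi_\infty-\xi_\mp}{\xi_\infty-\xi}.\tag{9}$$
Hence $\chi(\xi)=(\xi-\xi_-)/(\xi-\xi_+)$ satisfies
$$\chi(\Phi(\xi))=\kappa\chi(\xi),\qquad\kappa=\frac{\ell-r}{\ell+r}\in(0,1).$$

We choose $r$ so that $\xi_0=\beta\xi_-$ lies outside $[\xi_-,\xi_+]$ and $\kappa^j\chi(\xi_0)\neq1$ for all $j\ge1$. If $\xi^*\le0$, any $r$ will do, since then $\xi_0<\xi_-$ and $0<\chi(\xi_0)<1$. If $\xi^*>0$, then $\xi_0>\xi_+$ for small $r$, and the equation to avoid is
$$(\ell-r)^j(\beta-1)(\xi^*-r)=(\ell+r)^j\big[(\beta-1)\xi^*-(\beta+1)r\big].$$
This polynomial equation in $r$ fails at $r=-\ell$, so it has finitely many roots for each $j$. Only countably many values of $r$ are excluded.

The orbit $\xi_j=\Phi^j(\xi_0)$ now avoids $[\xi_-,\xi_+]\cup\{\xi_\infty\}$. Since $\chi(\xi_j)\downarrow0$, we have $\xi_N<\xi_-$ for some $N\ge1$. Working backwards, choose compact intervals $I_{N-1},\dots,I_0$ that avoid the same set and satisfy
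$$\xi_j\in\operatorname{int}I_j,\qquad\Phi(I_{N-1})\subset(\xi_N-1,\xi_-),\qquad\Phi(I_j)\subset\operatorname{int}I_{j+1}\quad(j<N-1).$$
Then choose $\delta\in(0,\min\{1,2r\})$ with
$$\beta\,[\xi_--\delta,\ \xi_-+\delta]\subset I_0,\tag{10}$$
and put $I_N=[\xi_N-1,\ \xi_-+\delta]$. By (9), $\Phi(I_N)\subset\operatorname{int}I_N$.

On $K=\bigcup_jI_j$ the function $k$ does not vanish, and on $I_N$ it is positive. Set
$$\bar\tau=1+\max_K|\psi|/k^2,\qquad X=1+\max_K(|\xi|+\bar\tau|k|).$$

*Step 3: the problem.* Take $\Lambda$ larger than $1+|e^T\hat p(\xi)|$ and $1+|e^T\hat d(\xi)|$ for all $|\xi|\le X$. Define
$$\Omega=\operatorname{conv}\{-m,\ m-\Lambda e,\ m+\Lambda e\},\qquad s(v)=Jv-\gamma m.$$
To a pair $(v,a)$ with $v\in\Omega$ near $0$, associate
$$\theta=1-m^Tv,\qquad\xi=-a\,e^TJv/\theta.$$
If $\|v\|$ and $1/a$ are small and $|\xi|\le X$, then
$$P(v)=v+\theta\hat p(\xi),\qquad H(v)=v+\theta\hat d(\xi).\tag{11}$$
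Indeed, both points lie on the edge $m^Tu=1$ of $\Omega$. The vectors $s(v)+\theta\hat p/a$ and $s(v)+\theta R\hat d/a$ have zero $e$-component and negative $m$-component. This verifies (3) and (5).

*Step 4: one iteration.* Let $\|v\|\le\varepsilon$, $a\ge1/\varepsilon$ and $\xi\in K$. The constants in $O(\varepsilon)$ below depend only on the data already fixed and on $\eta$.

An increase of $a$ replaces $\xi$ by $\beta\xi$. A step of size $t=\tau/a$ leads to $v(t)=v+t\theta\hat d(\xi)$, with
$$\xi(t)=\frac{\xi+\tau k(\xi)}{1-t}.\tag{12}$$
For $0\le\tau\le\bar\tau$ and small $\varepsilon$, formula (11) applies at $v(t)$. By (4),
$$\nabla f_a(v(t))^T\hat d(\xi)=-\gamma-\hat p(\xi(t))^TJ\hat d(\xi)+O(\varepsilon)=\psi(\xi)+\tau k(\xi)^2+O(\varepsilon).\tag{13}$$

By (13) at $\tau=0$, the parameter can be increased only if $\psi(\xi)\ge-O(\varepsilon)$. For small $\varepsilon$, this excludes $I_0,\dots,I_{N-1}$, and within $I_N$ it requires $|\xi-\xi_-|\le\delta$.

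If the parameter is not increased, the derivative (13) is negative at $\tau=0$ and positive at $\tau=\bar\tau$. Since $f_a$ is strictly convex, the line search selects its zero. That zero satisfies $\tau=-\psi/k^2+O(\varepsilon)$, so the new value of $\xi$ is $\Phi(\xi)+O(\varepsilon)$.

For small $\varepsilon$, a step therefore takes $I_j$ into $I_{j+1}$ for $j<N$, and $I_N$ into itself. On $I_N$, (12) also gives
$$\xi(t)-\xi=\frac{\tau(k(\xi)+\xi/a)}{1-t}\ge c\tau,\qquad c=\tfrac12\min_{I_N}k>0.\tag{14}$$
Fix $\varepsilon$ so small that all of this holds and that $s(v)^T(m-v)\le-\gamma/2$ whenever $\|v\|\le\varepsilon$.

*Step 5: summation.* Consider the iterations with one value of $a$, beginning with $\xi\in I_0$. As long as $\|v\|\le\varepsilon$, they reach $I_N$ after $N$ steps and remain there. By (14), their values of $\tau$ sum to at most $N\bar\tau+|I_N|/c$, even if there are infinitely many of them. The distance travelled is thus at most $C/a$, with $C$ independent of $a$. If $a$ is then increased, (10) puts $\xi$ back in $I_0$.

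Start with $\|v^0\|<\varepsilon/2$ and $\xi\in\operatorname{int}I_0$. These conditions define a relatively open set, which contains $-\xi_0e/(a_0e^TJe)$ for large $a_0$. If $a_0\ge1/\varepsilon$ and
$$\frac{C\beta}{(\beta-1)a_0}\le\frac\varepsilon2,$$
induction shows that the whole path has length at most $\varepsilon/2$ and stays in $\|v\|\le\varepsilon$. It therefore converges, and its limit has gap at least $\gamma/2$. □

Propositions 3.2, 4.1 and 4.2 together give the main result.

**Theorem 4.3 (Characterization)** *Let $J$ be positive definite, and let $A,R$ be positive semidefinite with $A+R$ positive definite. Fix $\beta>1$ and $\eta>0$. The following are equivalent.*

1. *For every nonempty compact convex $\Omega$ and all $q$, $v^0\in\Omega$ and $a_0>0$, VIP($\eta$) converges to the solution of (1) with $s(v)=Jv+q$.*
2. *Either $A$ is a positive multiple of $J$, or $A=0$ and $(d+Rd)^TJd\ge\|d-Rd\|\,\|Jd\|$ for all $d$.*

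*If statement 2 fails, then statement 1 fails on a triangle, for all sufficiently large $a_0$.*

We now return to Wu's observation about $\alpha\neq\alpha_1$.

**Corollary 4.4** *Fix $0<b\le L$, $\beta>1$, $\eta>0$ and the ratio $\alpha/\alpha_1$. Consider all problems (1) with $d^T\nabla s(v)d\ge b\|d\|^2$ and $\|\nabla s(v)\|\le L$ on $\Omega$. With the projection direction, VIP($\eta$) solves all of them, from every initialization, if and only if*
$$\frac{|\alpha-\alpha_1|}{\alpha+\alpha_1}\le\frac bL.$$

**Proof.** Here $A=0$ and $R=(\alpha_1/\alpha)I$, so C2 reads
$$d^TJd\ge\frac{|\alpha-\alpha_1|}{\alpha+\alpha_1}\,\|d\|\,\|Jd\|,\quad\forall d.\tag{15}$$
Every Jacobian in the class satisfies $d^TJd\ge(b/L)\|d\|\|Jd\|$, so sufficiency follows from Proposition 3.2. Equality holds for all $d$ when $J$ is $L$ times the plane rotation through $\arccos(b/L)$. Necessity then follows from Proposition 4.2. □

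**Remark.**

- Condition (15) compares the mismatch with $\min_{d\neq0}d^TJd/(\|d\|\|Jd\|)$, the cosine of $J$ in the sense of Gustafson (1968). For symmetric $J$ with condition number $\nu$, the Kantorovich inequality gives the value $2\sqrt\nu/(1+\nu)$. Thus every ratio other than 1 fails on some strictly convex quadratic program.
- For $n\ge2$, the only constant pair $(A,R)$ that works for all positive definite $J$ is Wu's pair $(0,I)$. Indeed, $A$ must vanish. If $Rd\ne d$, then $\mathcal B(d)$ contains a point $p$ not parallel to $d$, and $J=I+\lambda(dp^T-pd^T)$ has $p^TJd<0$ for large $\lambda$.

The mismatched parameters in Wu's tables all have $\alpha>\alpha_1$. On that side, the failure does not depend on when or by how much $\alpha_1$ is increased.

**Proposition 4.5** *Let $A=0$ and $R=\rho I$ with $0<\rho<1$, and suppose that C2 fails. There are a triangle, a vector $q$, a vertex $v^0$ and a number $\gamma>0$ such that exact line searches from $v^0$ give $G(v^l)\ge\gamma$ for all $l$, for every nondecreasing sequence $\{a_l\}$ with $a_0$ sufficiently large.*

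**Proof.** Choose $d$ and $p\in\operatorname{int}\mathcal B(d)$ with $p^TJd<0$. They are independent, since the multiples of $d$ in $\mathcal B(d)$ are positive. Put $e=p-d$ and $k=-e^TJd>0$. Membership in the open ball gives $0<-\rho\,d^Te<-p^Te$. We can therefore fix $\tau>0$ with
$$-\rho\,d^Te<\tau k<-p^Te.$$
Take $0<\gamma<-p^TJd$ and $q$ with $q^Td=q^Tp=-\gamma$. Let $\Omega=\operatorname{conv}\{-d,d,p\}$ and $v^0=-d$.

For large $a$, let $v=-rd$ with $\tau/a\le r\le1$, and put $w=s(v)+\rho(d-v)/a$. Then
$$w^Te=rk+\rho(1+r)d^Te/a>0,\qquad w^Td\le-\gamma+2\rho\|d\|^2/a<0.$$
Hence $H(v)=d$. Also $G(v)\ge s(v)^T(v-d)\ge\gamma$.

At $\bar v=-\tau d/a$, the vector $\bar w=s(\bar v)+(p-\bar v)/a$ satisfies
$$a\,\bar w^Te=\tau k+p^Te+O(1/a)<0,\qquad\bar w^T(-d-p)=2\gamma+O(1/a)>0.$$
Hence $P(\bar v)=p$, and $\nabla f_a(\bar v)^Td=-\gamma-p^TJd+O(1/a)>0$.

By convexity, no line search passes $\bar v$. The condition $\tau/a\le r\le1$ is thus preserved by line searches, and it is also preserved by increases of $a$. □

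## 5 Application to the network equilibrium problem

### 5.1 The number of extreme points

In Wu's simplicial decomposition method, the descent algorithm runs on the convex hull of the retained extreme points. His observation about $\alpha\ne\alpha_1$ appears among experiments with two such points.

On a segment with unit direction $e$, the problem is one-dimensional, and the matrices become the scalars $e^T\nabla s(v)e$ and $e^TB(v)e$. If these are positive and continuous, then C1 holds for every fixed $\alpha$, and C2 holds for every fixed ratio $\alpha/\alpha_1$. Such experiments cannot reveal the obstruction of Section 4. Three extreme points are enough to produce it.

### 5.2 The linearized Jacobi direction

With $D=I$ and fixed $\alpha$, Proposition 4.1 applies to the linearized Jacobi matrix $B=\operatorname{Diag}(J)$ for every nondiagonal positive definite $J$. The interactions may be arbitrarily weak, in which case the method with $\alpha=1$ and unit steps converges (Pang and Chan, 1982).

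For an explicit instance, send a demand of 100 over three parallel arcs with costs
$$s_1=2v_1+v_3+1,\qquad s_2=2v_2,\qquad s_3=2v_3+102.$$
The equilibrium is $(49.75,\,50.25,\,0)$. Take $\alpha=1$, so that $A=2I$ and $R=0$. The map $H$ is the projection of $v-s(v)/2$ onto the simplex. Since $\|I-J/2\|=1/2$, each unit step at least halves the distance to the equilibrium.

Now let $v=(47,50,3)$, where $s(v)=(98,100,108)$. The direction is $d=(2,1,-3)$, because $v+d$ is feasible and $s(v)+2d=(102,102,102)$. For $a\ge52$, condition (3) gives $P(v)=(100,0,0)$, so $p=(53,-50,-3)$. With $Jd=(1,2,-6)$, formula (4) becomes
$$\nabla f_a(v)^Td=-28+29+65/a>0.$$
Since $J+J^T-3I$ is positive semidefinite, $f_a$ is convex. For every $a_0\ge52$, the method with line search therefore stays at $v$ forever, although the method without line search converges.

## 6 Conclusions

For Euclidean regularization, exact line search and a positive tolerance, we have characterized the positive definite linearizations $A+R/\alpha_1$ with which Wu's method solves all affine problems with a given positive definite Jacobian. The Newton matrix may be multiplied by any positive number and given a term $R/\alpha_1$, but no other nonzero fixed part is admissible. The projection parameter may differ from $\alpha_1$ by exactly the amount in (15). For nonlinear monotone problems, the corresponding pointwise conditions drive the gap to zero, while the iterates themselves may fail to converge.

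We have not treated a variable metric $D(v)$ or other dependences of the linearization on $\alpha_1$. Propositions 4.2 and 4.5 use exact line search, and we do not know whether C2 remains necessary with Armijo steps.
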